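# Conditional Generators with Minimax Exponents for Both Layers and Their Composition in Hölder-Smooth Survival Mediation Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generative methods for individualized mediation analysis fit one generator for the mediator and one for the event time, and then feed the first into the second. Huan, Song and Yuan give a total variation consistency theorem for each layer and leave the rate open. Using a different adversarial criterion, we obtain rates for both layers and for their composition. We assume $d$ covariates and $k$ mediators on unit cubes with densities bounded above and below, mediator and outcome densities of known Hölder smoothness $\alpha$ and $\beta$, and a fixed horizon at which the probability of being at risk is bounded below. Censoring is conditionally independent, and its law needs no smoothness. ReLU generators that nearly minimize our criterion attain the minimax rate in each layer. Their composition estimates the individualized cross-world survival law, up to the horizon, with total variation error of order
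$$n^{-\frac{\alpha}{2\alpha+d}}+n^{-\frac{\beta}{2\beta+d+1}}+n^{-\frac{\beta}{d+k}}e^{-c\sqrt{\log n}}.$$
This is polynomially smaller than the sum of the two layer rates. We prove a minimax lower bound of the same form with a larger constant $c$. In particular, the rate is exact and does not depend on $k$ when $k\le 2\beta+1$. Analogous bounds hold for individualized direct and indirect effects on the restricted mean survival time.

*Key words and phrases:* Causal mediation analysis; Conditional generator; Covariate-dependent censoring; Minimax rate; Total variation.

## 1. Introduction

An exposure can change survival directly or through intermediate variables, and the balance between these pathways can differ between patients. The balance is described by a cross-world law. This is the distribution, given a patient's covariates, of the event time under one treatment when the mediator takes the value it would have under another.

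Conditional generators are well suited to this target, because sampling from it amounts to composing two generators. Building on Yoon et al. (2018) and Huan, Sun and Song (2024), the paper of Huan, Song and Yuan (in press; hereafter HSY) develops this approach for censored outcomes. Their Theorems 1 and 2 state that the mediator and outcome generators converge in total variation. They name convergence rates and multiple mediators as open directions.

Much is known about a single layer. Zhou et al. (2023) prove consistency of an adversarial conditional sampler, and Zhou et al. (2022) treat censored responses. Minimax rates for conditional densities are given by Efromovich (2007) and Li et al. (2022), and Tang et al. (2024) attain them up to logarithms with diffusion models. Comte et al. (2011) give rates for conditional hazards. Tamano and Imaizumi (2026) obtain nearly minimax Wasserstein rates for an adversarial estimator of uncensored interventional laws. The exponents we obtain for the separate layers are the classical ones.

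Less is known about the composition, from which the causal effects are computed. The closest result we know is that of Zhang et al. (2026). For uncensored data, they bound the energy-distance error of the composition by a mediator-stage error plus an outcome-stage error. Rubinstein et al. (2022) analyze doubly robust learners of conditional mean effects with discrete mediators. Minimax theory is available for conditional average treatment effects without mediators or censoring (Kennedy et al., 2024; Liu and Neykov, 2026), where a rough design can change the rate (Hou and Li, 2026). To our knowledge, the minimax rate of the individualized cross-world survival law has not been determined.

This paper makes three contributions, under the smoothness and positivity assumptions of Section 2.2.

1. We determine the minimax exponent of the cross-world law in total variation, for all $\alpha,\beta>0$ and $d,k\ge1$. The bounds match up to a constant factor in two regimes, and up to the constant in a factor $e^{-c\sqrt{\log n}}$ in the third. Adding the two layer rates always gives a worse exponent.
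2. We show that one set of generators attains this rate, the optimal rates of both layers, and the corresponding rate for individualized effects.
3. We show that an unknown censoring law is enough to produce the third regime, even if the law of the covariates, treatment and mediators is known.

Our criterion differs from that of HSY. Their adversarial outcome losses use the uncensored observations, while censored observations enter through a hinge penalty. Uncensored times need not follow the event-time law: for independent standard exponential event and censoring times, they are exponential with rate two. We start instead from an estimating equation that is valid under every conditionally independent censoring law. We make no claim about the convergence of the HSY algorithm itself.

Several tools are borrowed. Our pilot estimator combines the Volterra equation of a survival function (Gill and Johansen, 1990) with sieve stochastic gradient descent (Zhang and Simon, 2022) on successively finer grids (Bornemann and Deuflhard, 1996). Undersmoothing on independent samples follows Newey and Robins (2018). Fitting polynomials at the scale of the sample spacing is related to Holzmann and Meister (2024). We also use sparse grids (Bungartz and Griebel, 2004), and a minimum distance step (Yatracos, 1985) that yields a plug-in property in the sense of Bickel and Ritov (2003). The lower bound uses cellwise mixtures as in Robins et al. (2009) and moment matching as in Wu and Yang (2019), where stretched-exponential rates also arise.

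Section 2 formulates the problem, Section 3 constructs the generators, Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material at the end.

## 2. Problem Formulation

### 2.1 Preliminary

Let $X\in[0,1]^d$ be the covariates, $T\in\{0,1\}$ the treatment and $M\in[0,1]^k$ the mediators, with $d,k\ge1$. Let $Y>0$ be the event time and $C\ge0$ the censoring time. We observe $n$ independent copies of
$$O=(X,T,M,\widetilde Y,\delta),\qquad \widetilde Y=Y\wedge C,\quad \delta=\mathbb I\{Y\le C\}.$$
The law of $Y$ is not identified beyond the end of follow-up. We therefore fix a horizon, rescale it to one, and study $Y\wedge1$.

Let $\pi_t(x)$ be the joint density of $(X,T)$ at $(x,t)$. Let $G_t(\cdot\mid x)$ be the law of $M$ given $X=x,T=t$, with density $g_t(x,m)$. Let $F_t(\cdot\mid x,m)$ be the law of $Y\wedge1$ given $X=x,T=t,M=m$. We suppose that the conditional law of $Y$, restricted to $[0,1]$, has a density $f_t(x,m,y)$. Thus $F_t$ has density $f_t$ on $[0,1)$ and its remaining mass at $1$.

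For $s>0$, let $s'$ be the largest integer strictly below $s$. We write $\|u\|_{C^s}\le\Lambda$ if all partial derivatives of $u$ of order at most $s'$ are bounded by $\Lambda$, and those of order $s'$ are $(s-s')$-Hölder with constant $\Lambda$. Inner products and $L^p$ norms refer to Lebesgue measure.

### 2.2 General Assumptions

Let $M(t)$ and $Y(t,m)$ be the potential mediator and event time. Fix $\alpha,\beta>0$ and $0<\kappa\le1\le\Lambda$.

- **(I) Consistency.** $M=M(T)$ and $Y=Y(T,M)$, with no interference between units.
- **(II) Unconfoundedness.** $\{Y(t',m),M(t)\}\perp T\mid X$ and $Y(t',m)\perp M(t)\mid T=t,X$.
- **(III) Noninformative censoring.** $C\perp Y\mid X,T,M$.
- **(IV) Overlap and follow-up.** $\kappa\le\pi_t\le\Lambda$, $\;g_t\ge\kappa$, and $P(\widetilde Y\ge1\mid X,T,M)\ge\kappa$.
- **(V) Smoothness.** $\|g_t\|_{C^\alpha}\le\Lambda$ and $\|f_t\|_{C^\beta}\le\Lambda$.

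Let $\mathcal P$ be the class of laws satisfying (III)–(V). Assumptions (I) and (II) are needed only for the causal interpretation. The covariate density, propensity score and censoring law may all be discontinuous.

The constants $(d,k,\alpha,\beta,\kappa,\Lambda)$ are treated as known. Unless stated otherwise, generic constants $K$ and the constants in $\lesssim$ depend only on them. All results are for $n$ larger than such a constant.

### 2.3 Problems

By the mediation formula (Imai et al., 2010), the law of $Y(t',M(t))\wedge1$ given $X=x$ is
$$Q_{t't}(\cdot\mid x)=\int F_{t'}(\cdot\mid x,m)\,G_t(dm\mid x). \tag{2.1}$$
Its density on $[0,1)$ is $q_{t't}(x,y)=\int f_{t'}(x,m,y)g_t(x,m)\,dm$. Write $\mu_{t't}(x)$ for its mean. The individualized indirect, direct and total effects on the restricted mean are $\mu_{t1}-\mu_{t0}$, $\mu_{1t}-\mu_{0t}$ and $\mu_{11}-\mu_{00}$. Each has the form
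$$\theta_\lambda=\sum_{t',t}\lambda_{t't}\,\mu_{t't},\qquad\lambda\ne0 .$$

For possibly signed kernels $A$ and $B$, define
$$d_{TV}(A,B)=\int\|A(\cdot\mid v)-B(\cdot\mid v)\|_{\rm var}\,dv,$$
$$d_W(A,B)=\int\!\!\int_0^1\big|A([0,y]\mid x)-B([0,y]\mid x)\big|\,dy\,dx .$$
The variation norm equals the $L^1$ distance when densities exist. The distance $d_W$ is the integrated Wasserstein distance, and $d_W\le d_{TV}$. The losses in HSY's Theorems 1 and 2 weight $d_{TV}$ by the density of $X$ or of $(X,M)$. Under (IV) and (V), this weighting changes only the constants.

A set of generators $I$ consists of maps $I_M^{(t)}(U,x)\in[0,1]^k$ and $I_Y^{(t)}(U',x,m)\in[0,1]$ for $t=0,1$. The noises $U$ and $U'$ are independent and uniform on $[0,1]^{k+1}$ and $[0,1]^2$. Let $G_t^I$ and $F_t^I$ be the generated laws, and let $Q^I_{t't}(\cdot\mid x)$ be the law of
$$I_Y^{(t')}\big(U',x,I_M^{(t)}(U,x)\big).$$

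**Problem in the two layers.** Estimate $G_t$ and $F_t$ at the optimal rates.

**Problem of composition.** With the same generators, estimate $Q_{t't}$ and $\theta_\lambda$ at the optimal rates.

The relevant rates are
$$r_M=n^{-\frac{\alpha}{2\alpha+d+k}},\qquad r_Y=n^{-\frac{\beta}{2\beta+d+k+1}},$$
$$r_\iota(c)=n^{-\frac{\alpha}{2\alpha+d}}+n^{-\frac{\beta}{2\beta+d+\iota}}+n^{-\frac{\beta}{d+k}}e^{-c\sqrt{\log n}},\qquad\iota\in\{0,1\}. \tag{2.2}$$

## 3. Method

We first build pilot estimators with very small bias in each layer. We then combine them into pilots for the cross-world law, and finally train the generators against all the pilots at once.

### 3.1 Mediator and Outcome Layers

Fix $t$. The following notation lets us treat the two layers together.

| Layer | Conditioning variable $V$ | Its dimension $p$ | Response $w$ | Smoothness $s$ | Target $u$ |
|---|---|---|---|---|---|
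| Mediator | $X$ | $d$ | $m$ | $\alpha$ | $g_t$ |
| Outcome | $(X,M)$ | $d+k$ | $y$ | $\beta$ | $e^{-\omega y}f_t$ |

Here $\omega=2\Lambda^3/\kappa^3$. For a test function $\varphi(v,w)$ and a candidate $h(v,w)$, the mediator score is
$$\Psi(O;\varphi,h)=\mathbb I\{T=t\}\Big[\varphi(X,M)-\int\varphi(X,m)h(X,m)\,dm\Big].$$
The outcome score is
$$\begin{aligned}\Psi(O;\varphi,h)=\mathbb I\{T=t\}\Big[&\,\delta\,\mathbb I\{\widetilde Y\le1\}\,\varphi(V,\widetilde Y)\,e^{-\omega\widetilde Y}\Big\{1-\int_0^{\widetilde Y}e^{\omega z}h(V,z)\,dz\Big\}\\&-\int_0^{\widetilde Y\wedge1}\varphi(V,y)h(V,y)\,dy\Big].\end{aligned}$$
Both scores have mean zero at $h=u$, and neither involves the censoring law or the propensity score. Both are also affine in $h$, so noise in the candidate creates no bias.

Let $\mathcal V_\ell$ be the space of functions of $(v,w)$ that are polynomials of degree at most $\lceil\alpha\vee\beta\rceil$ in each coordinate on every dyadic cube of side $2^{-\ell}$. Let $P_\ell$ be the orthogonal projection onto $\mathcal V_\ell$. Put
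$$\gamma=\frac{\kappa^3}{8\Lambda^4},\qquad \rho=\Big(1-\frac{\kappa^6}{16\Lambda^4}\Big)^{1/2},$$
and let $b$ be the least integer with $\rho^b\le2^{-(d+k)/2-\alpha-\beta-1}$.

**Recursion.** Given a final level $L$, start from $h=0$. At each level $\ell=0,\dots,L$, perform $b$ updates. An update takes a fresh block $\mathcal B$ of
$$n_\ell=\big\lfloor n/\{5b(L-\ell+1)^2\}\big\rfloor$$
observations and replaces $h$ by the element $h^+\in\mathcal V_\ell$ defined by
$$\langle\varphi,h^+\rangle=\langle\varphi,h\rangle+\frac{\gamma}{n_\ell}\sum_{i\in\mathcal B}\Psi(O_i;\varphi,h)\qquad\text{for all }\varphi\in\mathcal V_\ell. \tag{3.1}$$

One run uses at most $\pi^2n/30<n/3$ observations. All mediator runs use the first half of the sample, and all outcome runs use the second half. Let $\check g_{t,L}$ be the last mediator iterate, and let $\check f_{t,L}$ be $e^{\omega y}$ times the last outcome iterate.

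Let $L(\epsilon,s)$ be the least integer $L\ge0$ with $2^{-Ls}\le\epsilon$. The layer pilots are
$$\widetilde g_t=\check g_{t,L(r_M,\alpha)},\qquad\widetilde f_t=\check f_{t,L(r_Y,\beta)}.$$

### 3.2 Cross-World Block

Let $P_j^x$ and $P_j^m$ be the level-$j$ piecewise polynomial projections acting only on $x$ and only on $m$. Put $\Delta_j=P^m_j-P^m_{j-1}$, with $P^m_{-1}=0$. Let $c_0>0$ be the constant of Lemma 2 below. For $\iota\in\{0,1\}$, set
$$\epsilon=r_\iota(c_0),\qquad J=L(\epsilon,\beta),\qquad i_j=L\big(\epsilon\,2^{j\beta}(j+1)^{-2},\alpha\big),\qquad \Pi=\sum_{j=0}^J\Delta_jP^x_{i_j}.$$
The cross-world pilot is
$$\widetilde q^{(\iota)}_{t't}(x,y)=\int\check f_{t',J}(x,m,y)\,\big(\Pi\,\check g_{t,L(\epsilon,\alpha)}\big)(x,m)\,dm. \tag{3.2}$$

Both factors in (3.2) are undersmoothed, and integration over $m$ averages out their noise. The components of $f_{t'}$ that oscillate quickly in $m$ are small, so the matching components of $g_t$ are needed only at a coarse resolution in $x$. The projection $\Pi$ discards the rest.

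Let $\widetilde G_t$, $\widetilde F_t$ and $\widetilde Q^{(\iota)}_{t't}$ be the signed kernels with these pilot densities. The last two receive an atom at $y=1$ that makes their total mass one.

### 3.3 Inferential Block

Let $s_0=\min(\alpha,\beta,1)$, and fix a width of at least $n^{(d+k+1)/s_0}$. Let $\mathcal G_n$ consist of all $I$ whose components are ReLU networks with rational weights and two hidden layers of this width, followed by clipping of each output to $[0,1]$. Define
$$\begin{aligned}\mathcal L(I)={}&\sum_t\Big\{\frac{d_{TV}(G_t^I,\widetilde G_t)}{r_M}+\frac{d_{TV}(F_t^I,\widetilde F_t)}{r_Y}\Big\}\\&+\sum_{t',t}\Big\{\frac{d_{TV}(Q^I_{t't},\widetilde Q^{(1)}_{t't})}{r_1(c_0)}+\frac{d_W(Q^I_{t't},\widetilde Q^{(0)}_{t't})}{r_0(c_0)}\Big\}.\end{aligned} \tag{3.3}$$

Each distance in (3.3) is a supremum of $\iint D(v,w)\,(A-B)(dw\mid v)\,dv$ over discriminators $D$. These are bounded by one for $d_{TV}$, and 1-Lipschitz in $y$ for $d_W$. The discriminators in the second line judge the output of the composed generators.

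Our estimator is any measurable $\widehat I\in\mathcal G_n$ with $\mathcal L(\widehat I)\le\inf_{\mathcal G_n}\mathcal L+1$. One exists because $\mathcal G_n$ is countable. Write $\widehat G_t$, $\widehat F_t$, $\widehat Q_{t't}$ and $\widehat\theta_\lambda$ for the laws and effects that it generates.

## 4. Convergence of the Generators

The first theorem gives rates in the losses of HSY's Theorems 1 and 2.

**Theorem 1 (Layers).** *For $t\in\{0,1\}$,*
$$\sup_{\mathcal P}\mathbb E\,d_{TV}(\widehat G_t,G_t)\lesssim r_M,\qquad\sup_{\mathcal P}\mathbb E\,d_{TV}(\widehat F_t,F_t)\lesssim r_Y .$$

The second theorem is our main result. It concerns the same generators.

**Theorem 2 (Composition).** *For $t',t\in\{0,1\}$,*
$$\sup_{\mathcal P}\mathbb E\,d_{TV}(\widehat Q_{t't},Q_{t't})\lesssim r_1(c_0),\qquad\sup_{\mathcal P}\mathbb E\,d_W(\widehat Q_{t't},Q_{t't})\lesssim r_0(c_0).$$
*Consequently, $\sup_{\mathcal P}\mathbb E\|\widehat\theta_\lambda-\theta_\lambda\|_1\lesssim r_0(c_0)\sum_{t',t}|\lambda_{t't}|$.*

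**Theorem 3 (Lower bounds).** *Suppose $\kappa\le1/8$ and $\Lambda\ge2$, and put $c_1=3+2\beta/(d+k)$. For all $t',t$ and every $\lambda\neq0$, with infima over all estimators,*
$$\inf_{\bar G}\sup_{\mathcal P}\mathbb E\,d_{TV}(\bar G,G_t)\gtrsim r_M,\qquad\inf_{\bar F}\sup_{\mathcal P}\mathbb E\,d_{TV}(\bar F,F_t)\gtrsim r_Y,$$
$$\inf_{\bar Q}\sup_{\mathcal P}\mathbb E\,d_{TV}(\bar Q,Q_{t't})\gtrsim r_1(c_1),\qquad\inf_{\bar Q}\sup_{\mathcal P}\mathbb E\,d_W(\bar Q,Q_{t't})\gtrsim r_0(c_1),$$
$$\inf_{\bar\theta}\sup_{\mathcal P}\mathbb E\|\bar\theta-\theta_\lambda\|_1\gtrsim r_0(c_1).$$
*The last constant also depends on $\lambda$. In the last three bounds, the term $n^{-\beta/(d+k)}e^{-c_1\sqrt{\log n}}$ is already a lower bound on a submodel in which $(X,T,M)$ has a fixed smooth law.*

The upper bounds rest on two lemmas. For a random function $h$, define its noise level by
$$\sigma(h)=\sup_{\|\varphi\|_2\le1}\operatorname{Var}\langle\varphi,h\rangle .$$

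**Lemma 1.** *Let $2^L\le n$, and let $(\check h,h_0,p,s)$ be either $(\check g_{t,L},g_t,d,\alpha)$ or $(\check f_{t,L},f_t,d+k,\beta)$. Put $\Gamma=\max\{0,\log(2^{Lp}/n)\}$. Uniformly over $\mathcal P$,*
$$\|\mathbb E\check h-h_0\|_2\lesssim2^{-Ls},\qquad\sigma(\check h)\lesssim n^{-1}e^{K\Gamma^2}.$$

The noise level thus stays of order $1/n$ until there is one observation per cell. The bias continues to fall on finer grids, where most cells are empty. The cost $e^{K\Gamma^2}$ of such grids produces the last factor in (2.2).

**Lemma 2.** *There is a constant $c_0>0$ such that, uniformly over $\mathcal P$,*
$$\mathbb E\,d_{TV}(\widetilde Q^{(1)}_{t't},Q_{t't})\lesssim r_1(c_0),\qquad\mathbb E\,d_W(\widetilde Q^{(0)}_{t't},Q_{t't})\lesssim r_0(c_0).$$

**Remark 1 (Number of mediators).** Suppose $k\le2\beta+1$, which covers the single mediator of HSY. The third term of $r_1$ is then negligible, and the minimax total variation rate is exactly
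$$n^{-\alpha/(2\alpha+d)}+n^{-\beta/(2\beta+d+1)}.$$
For example, $d=1$, $k=5$ and $\alpha=\beta=2$ give the rate $n^{-1/3}$ for the composition. In the same model, no mediator estimator can beat $n^{-1/5}$ and no outcome estimator can beat $n^{-2/11}$. For the effects $\theta_\lambda$, the corresponding condition is $k\le2\beta$.

**Remark 2 (Layer optimality is not enough).** Theorem 1 and the triangle inequality give only $r_M+r_Y$ for the composition. This exceeds $r_1(c_0)$ by a power of $n$ for all parameter values. The loss can be real. Modify the outcome generator so that it returns $0$ with probability $r_Y$. Theorem 1 still holds, but the composed error is at least $r_Y$, which is of order $r_M+r_Y$ when $\alpha\ge\beta$.

**Remark 3 (Role of censoring).** Suppose that the law of $(X,T,M)$ and the censoring law are both known. Inverse weighting then gives an unbiased estimator $\check f\in\mathcal V_J$ of $P_Jf_{t'}$ with $\sigma(\check f)\lesssim1/n$, for every $J$. The calculation in (S.8), with $g_t$ in place of $\Pi\check g$, gives the total variation rate $n^{-\beta/(2\beta+d+1)}$ for every $k$. By Theorem 3, not knowing the censoring law lowers this exponent to $\beta/(d+k)$ when $k>2\beta+1$.

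## 5. Discussion

In Hölder models, the composition of two conditional generators can converge faster than either generator. The fast rate is obtained by testing the composed output during training, and this costs nothing in the rates of the separate layers.

The results have limitations. The tuning uses known smoothness and positivity constants. The pilots are explicit, but we give no efficient algorithm for minimizing (3.3). Our constants are conservative, and we report no numerical study. The theory stops at a horizon where a positive fraction of subjects is still at risk. Finally, when the third term of (2.2) dominates, the sharp constant in $e^{-c\sqrt{\log n}}$ remains open.

## References

Bickel, P. J. and Y. Ritov (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics 31*.

Bornemann, F. A. and P. Deuflhard (1996). The cascadic multigrid method for elliptic problems. *Numerische Mathematik 75*.

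Bungartz, H.-J. and M. Griebel (2004). Sparse grids. *Acta Numerica 13*.

Comte, F., S. Gaïffas, and A. Guilloux (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 47*.

Efromovich, S. (2007). Conditional density estimation in a regression setting. *Annals of Statistics 35*.

Gill, R. D. and S. Johansen (1990). A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics 18*.

Holzmann, H. and A. Meister (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Huan, C., X. Song, and H. Yuan (in press). Conditional generative adversarial network for individualized causal mediation analysis with survival outcome. *Statistica Sinica*. doi:10.5705/ss.202024.0188.

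Huan, C., R. Sun, and X. Song (2024). Conditional generative adversarial networks for individualized causal mediation analysis. *Journal of Causal Inference*. doi:10.1515/jci-2022-0069.

Imai, K., L. Keele, and D. Tingley (2010). A general approach to causal mediation analysis. *Psychological Methods 15*.

Kennedy, E. H., S. Balakrishnan, J. M. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics 52*.

Li, M., M. Neykov, and S. Balakrishnan (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electronic Journal of Statistics 16*.

Liu, S. and M. Neykov (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics 3*.

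Rubinstein, M., Z. Branson, and E. H. Kennedy (2022). Heterogeneous interventional indirect effects with multiple mediators: non-parametric and semi-parametric approaches. arXiv:2210.08272.

Tamano, S. and M. Imaizumi (2026). Extended Wasserstein-GAN approach to causal distribution learning: density-free estimation and minimax optimality. arXiv:2605.10206.

Tang, R., L. Lin, and Y. Yang (2024). Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics 47*.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics 13*.

Yoon, J., J. Jordon, and M. van der Schaar (2018). GANITE: Estimation of individualized treatment effects using generative adversarial nets. *International Conference on Learning Representations*.

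Zhang, J., H. Huang, Z. Zhan, and C. Ou (2026). Distributional causal mediation via conditional generative modeling. arXiv:2605.01765.

Zhang, T. and N. Simon (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *Annals of Statistics 50*.

Zhou, X., Y. Jiao, J. Liu, and J. Huang (2023). A deep generative approach to conditional sampling. *Journal of the American Statistical Association 118*.

Zhou, X., W. Su, C. Liu, Y. Jiao, X. Zhao, and J. Huang (2022). Deep generative survival analysis: nonparametric estimation of conditional survival function. arXiv:2205.09633.

---

# Supplementary Material

We use two elementary facts about piecewise polynomial projections. Both follow by rescaling a fixed orthonormal polynomial basis, together with Taylor's theorem for the first.

- **(F1)** If $s\in\{\alpha,\beta\}$ and $\|u\|_{C^s}\lesssim1$, then $\|u-P_\ell u\|_\infty\lesssim2^{-\ell s}$. The same holds for projections acting on a subset of the variables.
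- **(F2)** The level-$\ell$ projection in $p$ variables has a kernel $\Phi_\ell(v,\cdot)$ that is supported on the dyadic cube containing $v$ and satisfies $\|\Phi_\ell(v,\cdot)\|_2^2\lesssim2^{\ell p}$.

## S1. Proof of Lemma 1

We use the notation of Section 3.1. In both layers $\|u\|_{C^s}\lesssim1$. Multiplication by $e^{\omega y}$ is bounded on $L^2$, so it suffices to prove the two bounds for the last iterate as an estimator of $u$. For fixed $n$, every iterate is a bounded random element of a finite-dimensional space, so all the moments below exist.

**Step 1: The mean of the score.** We show that, for deterministic $h$,
$$\mathbb E\Psi(O;\varphi,h)=\langle\varphi,\mathcal A(u-h)\rangle,\qquad(\mathcal A\chi)(v,\cdot)=A_v\,\chi(v,\cdot),\qquad\|\mathrm{Id}-\gamma A_v\|\le\rho, \tag{S.1}$$
where each $A_v$ is an operator on $L^2(dw)$.

In the mediator layer, $A_v$ is multiplication by $\pi_t(v)$.

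In the outcome layer, let $S(v,y)$ and $H(v,y)$ be the conditional probabilities of $\{Y\ge y\}$ and $\{C\ge y\}$ given $V=v,T=t$. By (III), observed events have conditional density $f_tH$, and the probability of being at risk is $SH$. Hence
$$\mathbb E\Psi=\iint\varphi\,\pi_tg_tH\Big[u\Big\{1-\int_0^ye^{\omega z}h(v,z)\,dz\Big\}-Sh\Big]dy\,dv .$$
The expression in braces equals $S+\int_0^ye^{\omega z}(u-h)(v,z)\,dz$. This gives the identity in (S.1) with
$$(A_v\chi)(y)=\pi_tg_tH\Big[S\,\chi(y)+f_t\int_0^ye^{-\omega(y-z)}\chi(z)\,dz\Big].$$
The multiplier $\pi_tg_tHS$ lies in $[\kappa^3,\Lambda^2]$. By Young's convolution inequality, the integral part has norm at most $\Lambda^3/\omega=\kappa^3/2$.

In both layers, therefore, $\langle A_v\chi,\chi\rangle\ge(\kappa^3/2)\|\chi\|_2^2$ and $\|A_v\|\le2\Lambda^2$. It follows that
$$\|\mathrm{Id}-\gamma A_v\|^2\le1-\gamma\kappa^3+4\gamma^2\Lambda^4=\rho^2 .$$

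Each update uses a fresh block, and the spaces $\mathcal V_\ell$ are nested. So (3.1) and (S.1) give
$$\mathbb E(h^+\mid h)=h+\gamma P_\ell\mathcal A(u-h). \tag{S.2}$$

**Step 2: Bias.** Write $\bar h=\mathbb Eh$. Since (S.2) is affine in $h$,
$$\bar h^+-P_\ell u=P_\ell(\mathrm{Id}-\gamma\mathcal A)(\bar h-P_\ell u)+\gamma P_\ell\mathcal A(u-P_\ell u).$$
Define
$$\|\chi\|_{(\ell)}^2=\max_B\frac1{|B|}\int_B\|\chi(v,\cdot)\|_2^2\,dv,$$
where $B$ ranges over the dyadic cubes of side $2^{-\ell}$ in $[0,1]^p$. The projection $P_\ell$ acts separately on each slab $\{v\in B\}$, so it does not increase this norm. By (S.1) and (F1),
$$\|\bar h^+-P_\ell u\|_{(\ell)}\le\rho\,\|\bar h-P_\ell u\|_{(\ell)}+K2^{-\ell s}.$$

Let $E_\ell$ be the value of $\|\bar h-P_\ell u\|_{(\ell)}$ at the start of level $\ell$. Then $E_0\lesssim1$. We have $\|\cdot\|_{(\ell+1)}\le2^{p/2}\|\cdot\|_{(\ell)}$ and $\|P_{\ell+1}u-P_\ell u\|_\infty\lesssim2^{-\ell s}$. The choice of $b$ then gives
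$$E_{\ell+1}\le2^{p/2}\rho^bE_\ell+K2^{-\ell s}\le2^{-s-1}E_\ell+K2^{-\ell s}.$$
Thus $2^{\ell s}E_\ell$ is bounded, and every iterate at level $\ell$ satisfies $\|\bar h-P_\ell u\|_{(\ell)}\lesssim2^{-\ell s}$. Taking $\ell=L$ and using (F1) proves the bias bound.

For $\chi\in\mathcal V_\ell$, (F2) and the Cauchy–Schwarz inequality give $\sup_v\|\chi(v,\cdot)\|_2\lesssim\|\chi\|_{(\ell)}$. Hence every iterate also satisfies
$$\sup_v\|\bar h(v,\cdot)\|_2\lesssim1. \tag{S.3}$$

**Step 3: The second moment of the score.** Let $h\in\mathcal V_\ell$ be the current iterate, and put $\Xi=1+2^{\ell p}\sigma(h)$. For fixed $v$ and $\psi\in L^2(dw)$,
$$\int\psi(w)h(v,w)\,dw=\langle\Phi_\ell(v,\cdot)\otimes\psi,\,h\rangle .$$
Bounding its mean by (S.3) and its variance by (F2), we obtain
$$\mathbb E\Big\{\int\psi(w)h(v,w)\,dw\Big\}^2\lesssim\Xi\,\|\psi\|_2^2. \tag{S.4}$$

Let $O$ be independent of $h$, and apply (S.4) conditionally on $O$. In the mediator layer, take $\psi=\varphi(X,\cdot)$. In the outcome layer, take $\psi(z)=e^{\omega z}\mathbb I\{z\le\widetilde Y\}$ and $\psi(z)=\varphi(V,z)\mathbb I\{z\le\widetilde Y\}$ on $[0,1]$. This gives, respectively,
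$$\mathbb E\Psi^2\lesssim\Xi\,\mathbb E\big[\varphi(X,M)^2+\|\varphi(X,\cdot)\|_2^2\big],$$
$$\mathbb E\Psi^2\lesssim\Xi\,\mathbb E\big[\delta\,\mathbb I\{\widetilde Y\le1\}\varphi(V,\widetilde Y)^2+\|\varphi(V,\cdot)\|_2^2\big].$$
All the densities involved are bounded. So in both layers
$$\mathbb E\Psi(O;\varphi,h)^2\lesssim\{1+2^{\ell p}\sigma(h)\}\|\varphi\|_2^2. \tag{S.5}$$

**Step 4: Variance.** To bound $\sigma(h^+)$, it suffices to consider $\varphi\in\mathcal V_\ell$ with $\|\varphi\|_2\le1$. By (S.2), the conditional mean of $\langle\varphi,h^+\rangle$ given $h$ is $\langle(\mathrm{Id}-\gamma\mathcal A)^*\varphi,h\rangle$ plus a constant. Its variance is at most $\rho^2\sigma(h)$. The expected conditional variance is at most $\gamma^2n_\ell^{-1}\mathbb E\Psi^2$. By (S.5),
$$\sigma(h^+)\le\rho^2\big(1+K2^{\ell p}/n_\ell\big)\,\sigma(h)+K/n_\ell. \tag{S.6}$$

Put $i=L-\ell$. Since $L\le\log_2n$, we have $n_\ell\ge n/\{10b(i+1)^2\}$ for large $n$. Therefore
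$$2^{\ell p}/n_\ell\lesssim e^\Gamma(i+1)^22^{-ip}\lesssim e^\Gamma2^{-i/2}.$$
The logarithm of the product of the factors $1+K2^{\ell p}/n_\ell$ over all updates is at most
$$b\sum_{i\ge0}\log\big(1+Ke^\Gamma2^{-i/2}\big)\lesssim(1+\Gamma)^2 .$$
Indeed, each term with $i\le3\Gamma$ is $O(1+\Gamma)$, and the remaining terms have a bounded sum.

An update at level $L-i$ is followed by at least $bi$ further updates. Iterating (S.6) from $\sigma(0)=0$ shows that the last iterate has noise level at most
$$e^{K(1+\Gamma)^2}\sum_{i\ge0}b\,\rho^{2bi}\,\frac{K(i+1)^2}{n}\lesssim n^{-1}e^{2K\Gamma^2}.\qquad\square$$

## S2. Proof of Lemma 2

Fix $\iota$, and use the notation of Section 3.2. We may assume $\epsilon<1$. Write $f=f_{t'}$, $g=g_t$, $q=q_{t't}$ and $\widetilde q=\widetilde q^{(\iota)}_{t't}$. Let $\check f$ and $\check g$ be the two estimators in (3.2), which are independent. Let $\bar f,\bar g$ be their means, and put $f^\circ=\check f-\bar f$ and $g^\circ=\check g-\bar g$. Then
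$$\widetilde q-q=\underbrace{\int\bar f\,\Pi\bar g\,dm-q}_{T_1}+\underbrace{\int\bar f\,\Pi g^\circ\,dm}_{T_2}+\underbrace{\int f^\circ\,\Pi\check g\,dm}_{T_3}.$$

**Preliminary bounds.** We have $2^J\le2\epsilon^{-1/\beta}$ and $2^{L(\epsilon,\alpha)}\le2\epsilon^{-1/\alpha}$. Both are at most $n$ for large $n$, and $\epsilon^{-d/\alpha}\le n\epsilon^2$. Lemma 1 therefore gives
$$\|\bar f-f\|_2\lesssim2^{-J\beta}\le\epsilon,\qquad\|\bar g-g\|_2\lesssim\epsilon,\qquad\sigma(\check g)\lesssim1/n .$$
With (F1), it follows that $\|\Delta_j\bar f\|_2\lesssim2^{-j\beta}$ for $j\le J$. Since $\epsilon2^{j\beta}\le2^\beta$ for these $j$, the definition of $i_j$ gives
$$2^{i_jd}\lesssim(j+1)^{2d/\alpha}\,(\epsilon2^{j\beta})^{-d/\alpha}. \tag{S.7}$$

The operators $\Delta_jP^x_{i_j}$ are orthogonal projections with mutually orthogonal ranges, so $\Pi$ is an orthogonal projection. The sequence $(\epsilon2^{j\beta})^{-d/\alpha}2^{jk}$ is geometric in $j$, so it is largest at $j=0$ or $j=J$. Hence
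$$\operatorname{rank}\Pi\lesssim\sum_{j\le J}2^{i_jd+jk}\lesssim(J+1)^{1+2d/\alpha}\max\big(\epsilon^{-d/\alpha},\epsilon^{-k/\beta}\big)=o(n).$$
The last step uses $\epsilon^{-d/\alpha}\le n^{d/(2\alpha+d)}$ and $\epsilon^{-k/\beta}\le n^{k/(d+k)+o(1)}$. Consequently,
$$\mathbb E\|\Pi\check g\|_2^2\le\|\bar g\|_2^2+\sigma(\check g)\operatorname{rank}\Pi\lesssim1 .$$

**The term $T_1$.** Since $\sum_{j\le J}\Delta_j\bar f=\bar f$,
$$T_1=\int(\bar f-f)\,g\,dm+\sum_{j\le J}\int\Delta_j\bar f\,\big(P^x_{i_j}\bar g-g\big)\,dm .$$
By the Cauchy–Schwarz inequality and (F1),
$$\|T_1\|_1\lesssim\epsilon+\sum_{j\le J}2^{-j\beta}\big(\epsilon+2^{-i_j\alpha}\big)\lesssim\epsilon+\epsilon\sum_j(j+1)^{-2}\lesssim\epsilon .$$

**The term $T_2$.** Write $T_2=\sum_{j\le J}T_{2j}$, where
$$T_{2j}(x,y)=\big\langle\Phi_{i_j}(x,\cdot)\otimes\Delta_j\bar f(x,\cdot,y),\;g^\circ\big\rangle .$$
By (F2) and (S.7),
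$$\mathbb E\|T_{2j}\|_2^2\lesssim n^{-1}2^{i_jd}\|\Delta_j\bar f\|_2^2\lesssim n^{-1}\epsilon^{-d/\alpha}(j+1)^{2d/\alpha}2^{-2j\beta}.$$
Summing the square roots gives $\mathbb E\|T_2\|_1\lesssim(n^{-1}\epsilon^{-d/\alpha})^{1/2}\le\epsilon$.

**The term $T_3$.** We have $P_J^xf^\circ=f^\circ$. For $\psi\in L^2[0,1]$, therefore,
$$\int\psi(y)T_3(x,y)\,dy=\big\langle\Phi_J(x,\cdot)\otimes(\Pi\check g)(x,\cdot)\otimes\psi,\;f^\circ\big\rangle .$$
Conditioning on $\check g$ and integrating over $x$ gives
$$\mathbb E\int\Big\{\int\psi(y)T_3(x,y)\,dy\Big\}^2dx\lesssim\sigma(\check f)\,2^{Jd}\,\|\psi\|_2^2\;\mathbb E\|\Pi\check g\|_2^2\lesssim\sigma(\check f)\,2^{Jd}\,\|\psi\|_2^2. \tag{S.8}$$

For $\iota=1$, note that $T_3(x,\cdot)$ is $e^{\omega y}$ times a piecewise polynomial of level $J$. It thus lies in a fixed space of dimension $O(2^J)$. Summing (S.8) over an orthonormal basis of this space gives $\mathbb E\|T_3\|_2^2\lesssim\sigma(\check f)2^{J(d+1)}$. We then use $d_{TV}(\widetilde Q,Q)\le2\|\widetilde q-q\|_1$.

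For $\iota=0$, apply (S.8) with $\psi=\mathbb I_{[0,y]}$, and use
$$d_W(\widetilde Q,Q)\le\|T_1\|_1+\|T_2\|_1+\iint\Big|\int_0^yT_3(x,z)\,dz\Big|\,dy\,dx .$$

In both cases the risk is at most a constant times $\epsilon+\{\sigma(\check f)\epsilon^{-(d+\iota)/\beta}\}^{1/2}$. It remains to show that
$$\sigma(\check f)\,\epsilon^{-(2\beta+d+\iota)/\beta}\lesssim1. \tag{S.9}$$

Suppose first that $k\le2\beta+\iota$. Then $\epsilon\ge n^{-\beta/(2\beta+d+\iota)}\ge n^{-\beta/(d+k)}$. So $\Gamma\lesssim1$ in Lemma 1, $\sigma(\check f)\lesssim1/n$, and (S.9) holds.

Suppose next that $k>2\beta+\iota$. From $\epsilon\ge n^{-\beta/(d+k)}e^{-c_0\sqrt{\log n}}$ we get $\Gamma\le K+c_0(d+k)\beta^{-1}\sqrt{\log n}$. Lemma 1 gives $\sigma(\check f)\lesssim n^{-1+K'c_0^2}$, where $K'$ does not depend on $c_0$. The left side of (S.9) is then at most a constant times
$$n^{-1+\frac{2\beta+d+\iota}{d+k}+K'c_0^2+o(1)}.$$
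The exponent is negative if $c_0$ is small enough. Choose $c_0$ so that this holds for each $\iota$ with $k>2\beta+\iota$, and take $c_0=1$ if there is no such $\iota$. $\square$

## S3. Proofs of Theorems 1 and 2

**Approximation.** We first show that, for each law in $\mathcal P$, some $I^*\in\mathcal G_n$ satisfies
$$d_{TV}(G_t^{I^*},G_t)+d_{TV}(F_t^{I^*},F_t)\lesssim n^{-1/2},\qquad t=0,1. \tag{S.10}$$

Put $N=\lceil n^{1/(2s_0)}\rceil$. In either layer, partition the conditioning space and the response space into cubes of side $1/N$. In the outcome layer, treat $\{1\}$ as one more response cell. On each conditioning cube, use the cell probabilities of the true law at the center of that cube, and spread the mass uniformly within each response cube. By (V), this histogram kernel has error $O(N^{-s_0})=O(n^{-1/2})$.

The histogram kernel is generated by clipping $a(v,U_0)+N^{-1}(U_1,U_2,\dots)$, where $U_0$ selects a response cell and $a$ returns its lower corner. For the atom, $a=1$. The function $a$ is constant on each of $O(N^{d+k+1})$ boxes in the $p+1$ variables $(v,U_0)$.

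For each box, choose $[0,1]$-valued trapezoid functions $\tau_1,\dots,\tau_{p+1}$ of the coordinates, with rational break points. Let each vanish outside the corresponding side of the box and equal one except near its ends. Each uses four ReLU units. The function $(\sum_i\tau_i-p)_+$ vanishes outside the box and equals one on a slightly smaller box. The remaining noise coordinates are nonnegative and pass through ReLU units unchanged.

So a network with two hidden layers of width $O(N^{d+k+1})$ agrees with the histogram generator outside a set of arbitrarily small measure. Disagreement on a set of measure $\eta$ changes the kernel by at most $2\eta$ in $d_{TV}$. This proves (S.10).

By (2.1) and $g_t\le\Lambda$,
$$d_W(Q^{I^*}_{t't},Q_{t't})\le d_{TV}(Q^{I^*}_{t't},Q_{t't})\le d_{TV}(G_t^{I^*},G_t)+\Lambda\,d_{TV}(F_{t'}^{I^*},F_{t'})\lesssim n^{-1/2}.$$

**Layer pilots.** At the levels that define $\widetilde g_t$ and $\widetilde f_t$, we have $2^{Lp}\lesssim n$. Lemma 1 gives noise level $O(1/n)$. Summing variances over an orthonormal basis of the space containing each pilot,
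$$\mathbb E\|\widetilde g_t-g_t\|_2^2\lesssim r_M^2+n^{-1}r_M^{-(d+k)/\alpha}\lesssim r_M^2,$$
$$\mathbb E\|\widetilde f_t-f_t\|_2^2\lesssim r_Y^2+n^{-1}r_Y^{-(d+k+1)/\beta}\lesssim r_Y^2 .$$

**Conclusion.** Let $\mathcal R(I)$ be the expression (3.3) with each pilot replaced by the true kernel. Let $\mathcal E$ be (3.3) with each generated kernel replaced by the true kernel. The bounds on the layer pilots and Lemma 2 give $\mathbb E\mathcal E\lesssim1$. All four denominators in (3.3) are at least $n^{-1/2}$, so $\mathcal R(I^*)\lesssim1$. By the triangle inequality,
$$\mathcal R(\widehat I)\le\mathcal L(\widehat I)+\mathcal E\le\mathcal L(I^*)+1+\mathcal E\le\mathcal R(I^*)+1+2\mathcal E .$$
Hence $\mathbb E\mathcal R(\widehat I)\lesssim1$. Every term of $\mathcal R$ is nonnegative, so this gives the four bounds on the laws.

Finally, $\mu_{t't}(x)=1-\int_0^1Q_{t't}([0,y]\mid x)\,dy$. Therefore
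$$\|\widehat\mu_{t't}-\mu_{t't}\|_1\le d_W(\widehat Q_{t't},Q_{t't})\le d_{TV}(\widehat Q_{t't},Q_{t't}), \tag{S.11}$$
which gives the bound on $\widehat\theta_\lambda$. $\square$

## S4. Proof of Theorem 3

Inequality (S.11) holds for any estimator of $Q_{t't}$. So every lower bound for $\theta_\lambda=\mu_{t't}$ transfers to both losses for $Q_{t't}$. It also suffices to prove each term of (2.2) separately.

**Step 1: A base law.** Let $X$ be uniform, let $T$ be an independent fair coin, and let $C=3$. Set
$$g_t^0=1+\frac{t}{16}\Big(m_1-\frac12\Big),\qquad f_t^0=\frac12+\frac{m_1^{t+1}}{16},$$
and place the remaining mass of $Y$, which is at least $7/16$, at $2$. This law satisfies (III), and it satisfies (IV) and (V) with strict inequalities. The restricted mean given $(X,T,M)=(x,t,m)$ is $\nu_t(m)=3/4-m_1^{t+1}/32$.

For the bounds on $\theta_\lambda$, choose $(t',t)$ with $\lambda_{t't}\ne0$. Let $w_1=\lambda_{t'0}g_0^0+\lambda_{t'1}g_1^0$. Let $w_2$ be $\lambda_{0t}\nu_0+\lambda_{1t}\nu_1$ minus its integral. The functions $g_0^0,g_1^0$ are linearly independent, and so are $1,\nu_0,\nu_1$. Thus $w_1$ and $w_2$ are nonzero polynomials in $m$.

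Fix a smooth function $\phi$ supported in $(1/2,1)$, with $\int\phi=0$ and $\int y\phi(y)\,dy=1$. The restricted mean of a law with density $f$ on $[0,1)$ is $1-\int_0^1(1-y)f\,dy$. This has two consequences:

- Adding $\chi(x,m)w_1(m)\phi(y)$ to $f^0_{t'}$ changes $\theta_\lambda(x)$ by $\int\chi(x,m)w_1(m)^2\,dm$.
- Adding $\chi(x)w_2(m)$ to $g_t^0$ changes $\theta_\lambda(x)$ by $\chi(x)\int w_2^2$.

**Step 2: The terms that are powers of $n$.** For each row of the table below, let $N=\lceil n^{1/(2s+p)}\rceil$. Partition the domain of the $p$ localized variables into $N^p$ cubes. Let $\psi_j$ be a fixed smooth nonzero bump, rescaled to the interior of cube $j$, that integrates to zero in each coordinate. To the indicated density, add the multiplier times
$$\eta N^{-s}\sum_j\varsigma_j\psi_j,\qquad\varsigma\in\{-1,1\}^{N^p}.$$

| Target | Density | Localized variables | $p$ | $s$ | Multiplier |
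|---|---|---|---|---|---|
| $G_t$ | $g_t^0$ | $(x,m)$ | $d+k$ | $\alpha$ | $1$ |
| $F_t$ | $f_t^0$ | $(x,m,y)$ | $d+k+1$ | $\beta$ | $1$ |
| $Q_{t't}$ | $f_{t'}^0$ | $(x,y)$ | $d+1$ | $\beta$ | $1$ |
| $\theta_\lambda$ | $f_{t'}^0$ | $x$ | $d$ | $\beta$ | $w_1(m)\phi(y)$ |
| $\theta_\lambda$ | $g_t^0$ | $x$ | $d$ | $\alpha$ | $w_2(m)$ |

Each perturbation has $C^s$ norm $O(\eta)$ and integrates to zero in the response. For a small constant $\eta$, all these laws lie in $\mathcal P$, and the perturbed densities exceed $1/4$.

Flipping one sign changes the law of $O$ by $O(\eta^2N^{-2s-p})=O(\eta^2/n)$ in squared Hellinger distance. For small $\eta$, the two laws of the whole sample therefore assign probabilities that differ by at most $1/2$ to every event. The flip changes the target only on the corresponding cube, by an amount of order $\eta N^{-s-p}$ in $L^1$.

Under this bound on neighboring laws, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that every estimator of $\varsigma$ has worst-case expected Hamming error at least $N^p/4$. Choosing the nearer sign on each cube converts an estimator of the target into an estimator of $\varsigma$. The minimax risk is thus at least a constant times $N^{-s}\asymp n^{-s/(2s+p)}$. The five rows give $r_M$, $r_Y$, and the first two terms of $r_1$ and $r_0$.

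**Step 3: Two priors with matching moments.** Put $R=\lceil\sqrt{\log n}\rceil$. For $i=0,\dots,R$, let
$$z_i=\frac12+\frac{i}{2R},\qquad\omega_i=\frac{(-1)^i}{z_i}\binom Ri .$$
An $R$th finite difference annihilates polynomials of degree less than $R$, so $\sum_i\omega_iz_i^l=0$ for $1\le l\le R$. The finite difference formula for $1/z$ gives
$$\sum_i\omega_i=\frac{R!\,(2R)^{-R}}{\prod_iz_i}\ge(2e)^{-R}.$$
Also $\sum_i|\omega_i|\le2^{R+1}$.

Under the prior $\mathbb P_+$, let the pair $(a,\varsigma)$ equal $(z_i,(-1)^i)$ with probability proportional to $|\omega_i|$. Let $\mathbb P_-$ be the law of $(a,-\varsigma)$. The two priors give $a$ the same law, and
$$\mathbb E_\pm(\varsigma a^l)=0\quad(1\le l\le R),\qquad\mathbb E_+\varsigma=-\mathbb E_-\varsigma\ge\tfrac12(4e)^{-R}. \tag{S.12}$$

**Step 4: The censoring mechanism.** Let $p=d+k$ and $N=\lceil(2ne^{2R})^{1/p}\rceil$. Partition the domain of $V=(X,M)$ into $N^p$ cubes $B_j$. Now let $\psi_j$ be a fixed smooth nonzero bump $\psi\ge0$, rescaled to the interior of $B_j$. Draw the pairs $(a_j,\varsigma_j)$ independently from one of the two priors.

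Keep the base law of $(X,T,M)$, and replace $f^0_{t'}$ by
$$f_{t'}=f_{t'}^0+\eta N^{-\beta}\sum_j\varsigma_j\psi_j(x,m)\,w_1(m)\,\phi(y).$$
When $V\in B_j$, let $C=3$ with probability $a_j$, and otherwise let $C$ be uniform on $[0,1/2]$, independently of $Y$ given $(V,T)$. Then $P(\widetilde Y\ge1\mid V,T)\ge7/32$. For small $\eta$, all these laws lie in $\mathcal P$.

Consider an observation with $V\in B_j$. On $\{\widetilde Y\le1/2\}$, the conditional density of $(\widetilde Y,\delta)$ is affine in $a_j$ and does not depend on $\varsigma_j$. On $\{\widetilde Y>1/2\}$, including the atom at $2$, it is $a_j$ times an affine function of $\varsigma_j$. The likelihood of one observation is therefore a linear combination of $1$, $a_j$ and $a_j\varsigma_j$.

Since $\varsigma_j^2=1$, a product of at most $R$ such likelihoods is a polynomial in $a_j$ plus a linear combination of $\varsigma_ja_j,\dots,\varsigma_ja_j^R$. By (S.12), it has the same expectation under both priors. Conditionally on all the $(V_i,T_i)$, the two mixture laws of the sample thus coincide unless some cube contains more than $R$ observations. The density of $V$ is at most $2$, so this event has probability at most
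$$N^p\binom n{R+1}\Big(\frac2{N^p}\Big)^{R+1}\le2n\Big(\frac{2n}{N^p}\Big)^R\le2ne^{-2R^2}\le\frac2n. \tag{S.13}$$

**Step 5: Separation.** Let $\vartheta=\int\theta_\lambda(x)\,dx$, and let $\vartheta^0$ be its value under the base law. By Step 1,
$$\vartheta=\vartheta^0+\eta N^{-\beta}\sum_j\varsigma_jb_j,\qquad b_j=\iint\psi_jw_1^2\,dm\,dx .$$
Here $0\le b_j\lesssim N^{-p}$, and $\sum_jb_j\to\int\psi\int w_1^2>0$. By (S.12), the means of $\vartheta$ under the two priors are $\vartheta^0\pm\Theta$, where
$$\Theta\gtrsim N^{-\beta}(4e)^{-R}\gtrsim n^{-\beta/(d+k)}e^{-c_1\sqrt{\log n}} .$$
The prior variances are $O(N^{-2\beta-p})=o(\Theta^2)$. So $\vartheta$ lies within $\Theta/2$ of its prior mean with probability tending to one.

Given any estimator $\bar\theta$, guess the prior from the sign of $\int\bar\theta-\vartheta^0$. By (S.13), the guess is wrong with probability at least $1/2-1/n$ under one of the priors. Under that prior,
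$$\|\bar\theta-\theta_\lambda\|_1\ge\Big|\int\bar\theta-\vartheta\Big|\ge\Theta/2$$
with probability at least $1/2-o(1)$. The maximal risk is therefore at least a constant times $\Theta$. This proves the third term of (2.2). The law of $(X,T,M)$ was fixed throughout Steps 3–5, which proves the last assertion of the theorem. $\square$
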